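# On the Identifiability of the Link in Additive Index Models with Arbitrarily Many Indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a regression function can be a finite sum of ridge functions on two different scales, with no restriction on the number of projection indices or on their linear dependence. We assume that the ridge functions are smooth and that, on every open set, the function depends on at least five linear combinations of the predictors. If $f$ and a smooth nonlinear transform of $f$ are both such sums, we show that on some ball each is a polynomial in $R$ plus a multiple of $\log|R|$, where $R$ is a common quotient of exponential polynomials. Every change of scale of this form occurs. Under the same assumptions, an unknown link is identifiable as soon as the derivative of one ridge function is on no interval a quotient of exponential polynomials, and no probability follows an additive index model on both the logit and the log scale. An identity for elliptic functions shows that five cannot be replaced by four.

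*Key words and phrases:* Additive index model, exponential polynomial, identifiability, link function, projection pursuit regression, Sylvester–Gallai theorem.

## 1. Introduction

An additive index model, or projection pursuit regression (Friedman and Stuetzle (1981)), describes the effect of a predictor $x\in\mathbb R^p$ by a function
$$f(x)=h_1(\alpha_1^\top x)+\cdots+h_M(\alpha_M^\top x). \tag{1.1}$$
The projection indices $\alpha_j$ are nonzero and pairwise non-proportional, and the intercept is absorbed into the ridge functions $h_j$. Yuan (2011) proved that $f$ determines its indices and ridge functions when the indices are linearly independent, at most one ridge function is quadratic, and the linear part is suitably normalized. He then used the fitted indices to check additivity in two data sets, with the response left untransformed in one and put on the log scale in the other.

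This suggests a prior question: is the scale itself determined by the requirement that (1.1) hold? In other words, if $E(y\mid x)=G\{f(x)\}$ with an unknown monotone link $G$, can $G$ be recovered up to location and scale? With $M$ unrestricted, there is reason for doubt. Sums of ridge functions are dense, and they include all polynomials (Diaconis and Shahshahani (1984)). Moreover, the product $\cos x_1\cdots\cos x_p$ is additive on the log scale and has the form (1.1) on the original scale, with entirely different indices.

The identifiability results known to us fix part of the model. Horowitz (2001) and Horowitz and Mammen (2007) allow an unknown link in the additive model, where the indices are given. Chen and Samworth (2016) allow unknown, linearly independent indices, but take the link as known. Results for neural networks, such as that of Fefferman (1994), allow many indices but prescribe the nonlinearities.

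Special cases of the underlying functional equation appear in geometry and in complexity theory. When the ridge functions are logarithms, it leads to linear relations among products of linear forms. Pereira and Yuzvinsky (2008) bound the number of variables in a pencil of hypersurfaces containing three such products. Dvir and Shpilka (2007) and Kayal and Saraf (2009) connect bounds of this kind with the Sylvester–Gallai theorem. In two variables, web geometry supplies solutions built from theta functions (Pirio and Trépreau (2005); Pereira and Pirio (2010)).

Here the link, the ridge functions, the indices and their number are all unknown. We show that the deciding quantity is the structural dimension of $f$, in the sense of sufficient dimension reduction. In dimension five or more, and for smooth ridge functions, we determine locally which changes of scale are possible, and show that they require ridge functions of a very special kind. The threshold is sharp and does not depend on $M$.

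Section 2 states the results and examines their assumptions. Section 3 applies them to common links and to shallow networks. The main theorem is proved in Section 4.

## 2. Identifiability

Throughout, $\Omega\subset\mathbb R^p$ is open and convex, and smooth means infinitely differentiable. All ridge functions are real and smooth, and statements about $h_j$ refer to the interval $\alpha_j^\top\Omega$. Two additive index models can be written with the same list of indices by allowing zero ridge functions. We therefore study
$$f(x)=\sum_{j=1}^M h_j(\alpha_j^\top x),\qquad g(x)=\sum_{j=1}^M g_j(\alpha_j^\top x),\qquad g=F\circ f\ \text{ on }\Omega, \tag{2.1}$$
where $F$ is smooth.

An *exponential polynomial*, in one or several variables, is a finite sum of terms $q(x)e^{\lambda^\top x}$, with $q$ a complex polynomial and $\lambda$ a complex vector. The vectors $\lambda$ are its frequencies. Polynomials and trigonometric polynomials are examples. We call a function on an interval *wild* if it agrees with an exponential polynomial on no subinterval.

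**Theorem 1.** *Suppose that (2.1) holds, and assume that*

(I) *on every nonempty open subset of $\Omega$, the gradients of $f$ span a space of dimension at least five.*

*Then every nonempty open set on which $F''(f)\ne0$ contains a ball $U$ with the following properties. Each $h_j'$ and each $g_j'$ is a quotient of exponential polynomials on $\alpha_j^\top U$, and*
$$f=a\log|R|+P(R),\qquad g=b\log|R|+Q(R)\qquad\text{on }U. \tag{2.2}$$
*Here $a,b$ are real numbers, $P,Q$ are real polynomials, and $R$ is a quotient of exponential polynomials that is real, finite and nonzero on $U$. Furthermore, one of the following holds.*

(i) *$a=b=0$, and the indices $\alpha_j$ for which $h_j$ or $g_j$ is not an exponential polynomial on $\alpha_j^\top U$ span at most four dimensions.*

(ii) *$(a,b)\neq(0,0)$, and $R(x)=e^{\lambda^\top x}\prod_j E_j(\alpha_j^\top x)$ for some $\lambda\in\mathbb C^p$ and univariate exponential polynomials $E_j$.*

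Assumption (I) says that $f$ is nowhere locally a function of four linear combinations of the predictors. For analytic ridge functions, it is enough to check it on $\Omega$ itself.

By (2.2), a piece of the graph of $F$ is a curve
$$r\mapsto\big(a\log r+P(r),\ b\log r+Q(r)\big),\qquad r>0, \tag{2.3}$$
after changing the sign of $R$ if necessary. This list cannot be shortened.

**Proposition 1.** *Let $p\geq5$. If the graph of $F$ is given by (2.3) on an interval where $a/r+P'(r)\neq0$, then (2.1) has a solution satisfying* (I) *on a ball in $\mathbb R^p$.*

**Proof.** Take $R=x_1\cdots x_p$ on a suitable ball in the positive orthant, and define $f,g$ by (2.2). Then $\log R$ is additive, while $P(R)$ and $Q(R)$ are polynomials and hence finite sums of ridge functions. The gradient of $f$ is a nonzero multiple of $(1/x_1,\ldots,1/x_p)$, which gives (I). ∎

Quotients are needed in alternative (i). For $R=x_1^{-1}+x_1\cdots x_p$, both $R$ and
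$$R^2=x_1^{-2}+2x_2\cdots x_p+(x_1\cdots x_p)^2$$
are additive index models.

We next show that the number five in Assumption (I) is the best possible.

**Proposition 2.** *There is an analytic function $\pi$, from an open convex subset of $\mathbb R^4$ to $(0,1)$, such that $\log\pi$ and $\operatorname{logit}\pi$ are each a sum of eight ridge functions. The gradients of $\pi$ span $\mathbb R^4$ on every open subset. None of these ridge functions has a derivative that is a quotient of exponential polynomials on any interval.*

**Proof.** Let $\wp$, $\sigma$ and $\zeta=\sigma'/\sigma$ be the Weierstrass functions of the lattice $2\mathbb Z+2i\mathbb Z$. On $\{0<x_1<x_2<x_3<x_4<1\}$, put $w_j=\wp(x_j)$. For $j<k$, a classical formula (Whittaker and Watson (1927, Chapter XX)) gives
$$w_j-w_k=\frac{\exp(L_{jk})}{\sigma(x_j)^2\sigma(x_k)^2},\qquad L_{jk}=\log\sigma(x_k+x_j)+\log\sigma(x_k-x_j).$$
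Let $\pi$ be the cross-ratio, so that
$$\pi=\frac{(w_1-w_2)(w_3-w_4)}{(w_1-w_3)(w_2-w_4)},\qquad 1-\pi=\frac{(w_1-w_4)(w_2-w_3)}{(w_1-w_3)(w_2-w_4)}.$$
The factors $\sigma(x_j)^2$ cancel, and
$$\log\pi=L_{12}+L_{34}-L_{13}-L_{24},\qquad \operatorname{logit}\pi=L_{12}+L_{34}-L_{14}-L_{23}.$$

Each ridge function has derivative $\pm\zeta$. The number of poles of $\zeta$ in a disc of radius $r$ grows like $r^2$, whereas a nonzero exponential polynomial has $O(r)$ zeros there. So $\zeta$ is not a quotient of exponential polynomials.

Finally, suppose that the derivative of $\log\pi$ in a direction $z$ vanishes on an open set. Its meromorphic continuation then has no poles, so $z$ is orthogonal to all eight indices and $z=0$. ∎

The identity behind this example is Weierstrass's three-term relation for $\sigma$. Its polynomial version, with $w_j=x_j^2$, is the pencil associated with the root system $D_4$; see Pereira and Yuzvinsky (2008). We do not classify the solutions of (2.1) in dimensions below five.

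We now return to the regression model. A *link* is a smooth function on an interval whose derivative never vanishes.

**Theorem 2.** *Let $f$ and $g$ be additive index models, written with a common list of indices, and let $G,\tilde G$ be links with $G\circ f=\tilde G\circ g$ on $\Omega$. Assume* (I) *and one of the following:*

(II) *some $h_j'$ is on no interval a quotient of exponential polynomials;*

(III) *the indices of the wild $h_j$ span at least five dimensions, and some $h_j$ is on no interval of the form $a\log|E|+\tilde E$, with $a$ constant and $E,\tilde E$ exponential polynomials.*

*Then $g=c_0+c_1f$ and $\tilde G(c_0+c_1t)=G(t)$ for $t\in f(\Omega)$, where $c_1\neq0$. Moreover, every $g_j-c_1h_j$ is a polynomial. In particular, the indices with non-polynomial ridge functions are the same in the two models.*

**Proof.** Put $F=\tilde G^{-1}\circ G$, and suppose that $F''(f)\neq0$ somewhere. Theorem 1 contradicts (II) directly. Under (III), alternative (i) is excluded. Alternative (ii) makes $\sum_j(h_j-a\log|E_j|)(\alpha_j^\top x)$ an exponential polynomial on $U$. By Lemma 4 below, so is each summand, contrary to (III).

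Hence $F$ is affine on $f(\Omega)$, and $\sum_j(g_j-c_1h_j)(\alpha_j^\top x)$ is constant. The last step is standard (Pinkus (2015, Chapter 3)). Fix $j$ and, for each $k\neq j$, differentiate in a direction orthogonal to $\alpha_k$ but not to $\alpha_j$. This gives $(g_j-c_1h_j)^{(M-1)}=0$. ∎

Assumptions (I)–(III) concern $f$ alone. The competing model may have any finite number of smooth ridge functions.

## 3. Application

For a binary response with success probability $\pi(x)$, the identity, log and logit links express effects as risk differences, relative risks and odds ratios. The flexibility of (1.1) might suggest that a model on one of these scales can be rewritten on another by adding terms. Theorem 1 shows that this is almost never possible, with no condition on the ridge functions beyond smoothness.

**Corollary 1.** *Let $\pi:\Omega\to(0,1)$ be smooth and satisfy* (I).

(a) *If $\operatorname{logit}\pi$ is an additive index model, then none of $\pi$, $\log\pi$ and $\log(1-\pi)$ is.*

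(b) *If $\pi$ and $\log\pi$ are both additive index models, then $\pi$ is an exponential polynomial near each point of a dense open subset of $\Omega$.*

**Proof.** By (2.2), $F'(f)=\{b/R+Q'(R)\}/\{a/R+P'(R)\}$ is a rational function of $R$.

Suppose that the logit and one of the two logarithms are additive index models. Then so are both $f=\log\pi$ and $g=\log(1-\pi)$. Since $F'(f)=-\pi/(1-\pi)$, we have $\pi=\varphi(R)$ for a nonconstant rational function $\varphi$. Differentiating (2.2) gives
$$\varphi'/\varphi=a/r+P',\qquad \varphi'/(\varphi-1)=b/r+Q'.$$
Thus $\varphi$ takes the three values $0,1,\infty$ only at the two points $0,\infty$, which is impossible.

Next let $f=\operatorname{logit}\pi$ and $g=\pi$. Then $g(1-g)=F'(f)$ is rational in $R$. As the logarithm is not algebraic, $b=0$. Hence $Q'/\{Q(1-Q)\}=a/r+P'$. The left side has at least two finite poles, a contradiction. This proves (a).

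For (b), let $f=\log\pi$ and $g=\pi=F'(f)$. Again $b=0$, and $Q'/Q=a/r+P'$ forces $a\ne0$. So alternative (ii) holds, and $\pi=Q(R)$ is an exponential polynomial on $U$. Such a ball exists in every open subset of $\Omega$. ∎

Proposition 2 shows that part (a), and Theorem 2 under (II), both fail in dimension four.

As a second application, consider a network with one hidden layer and an unknown output link,
$$E(y\mid x)=G\Big\{\sum_{j=1}^M c_j\,\phi(\alpha_j^\top x+b_j)\Big\}.$$
Let all $c_j$ be nonzero, and let the pairwise non-proportional $\alpha_j$ span at least five dimensions. If $\phi$ is wild, Lemma 4 shows that a directional derivative of the sum can vanish on an open set only when the direction is orthogonal to every $\alpha_j$. So (I) holds.

The normal distribution function satisfies (II), because its derivative is entire of order two. The hyperbolic tangent and the logistic function satisfy (III). Indeed, their derivatives have double poles in the complex plane, whereas the continuation of $(a\log|E|+\tilde E)'$ has only simple poles. For these three activations, the link and the directions of the $\alpha_j$ are identifiable at every width, even against competitors with other smooth activations.

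The softplus activation $\phi(t)=\log(1+e^t)$ behaves differently. If the $c_j$ are positive integers, the exponential of the sum expands into finitely many exponential ridge functions. This is alternative (ii), and the link is then not identifiable in any dimension.

## 4. Proof

### 4.1. Auxiliary lemmas

We use three published results.

**Lemma 1** (Sylvester–Gallai; see Borwein and Moser (1990)). *If a finite subset of a real projective space is not contained in a line, then some line contains exactly two of its points.*

**Lemma 2** (Ax (1971, Theorem 3)). *Let $K$ be a field of characteristic zero, and let $\Delta$ be a set of derivations of $K$ with common kernel $C$. Let $y_1,\ldots,y_n\in K$ be linearly independent over $\mathbb Q$ modulo $C$. Let $z_1,\ldots,z_n\in K$ be nonzero, with $Dz_\nu=z_\nu Dy_\nu$ for all $D\in\Delta$. Then the transcendence degree of $C(y_1,\ldots,y_n,z_1,\ldots,z_n)$ over $C$ is at least $n+\operatorname{rank}(Dy_\nu)_{D,\nu}$.*

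**Lemma 3** (generalized Lüroth theorem; Igusa (1951)). *A field of transcendence degree one over $\mathbb C$ that lies in a field of rational functions $\mathbb C(t_1,\ldots,t_m)$ equals $\mathbb C(R)$ for some $R$.*

The next two lemmas adapt the classical method of removing ridge functions one at a time (see, e.g., Diaconis and Shahshahani (1984)). We write $\partial_z$ for the derivative in direction $z$. Recall that a smooth function on an interval is an exponential polynomial exactly when it solves a nontrivial homogeneous linear differential equation with constant coefficients.

**Lemma 4.** *For each $j$, let $\Psi_j$ be a finite sum of products $E(x)\psi(\alpha_j^\top x)$, with $E$ an exponential polynomial and $\psi$ smooth. If $\sum_j\Psi_j$ is an exponential polynomial on a ball, then so is each $\Psi_j$.*

**Proof.** If $z\perp\alpha_k$, some monic polynomial in $\partial_z$ annihilates $\Psi_k$. Fix $j$, and use coordinates in which $\alpha_j^\top x=x_1$. For each $k\neq j$, choose such a $z$ with first coordinate one. Multiply the resulting operators together with a monic polynomial in $\partial_1$ that annihilates $\sum_k\Psi_k$. The product annihilates $\Psi_j$, and it is monic as a polynomial in $\partial_1$.

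Also, $\Psi_j$ is annihilated by a monic polynomial in each of $\partial_2,\ldots,\partial_p$. Its partial derivatives of all orders therefore span a finite-dimensional space. So $\Psi_j$ solves a constant-coefficient equation in each variable separately, and is an exponential polynomial. ∎

Call a smooth function of $(s,t)$ *negligible* if it is annihilated by $D(\partial_s,\partial_t)$ for some nonzero real polynomial $D$. Sums of negligible functions are negligible. So is the product of a ridge function and a real exponential polynomial.

**Lemma 5.** *Neither of the following functions is negligible on any open rectangle:*

(a) *$\phi(s)\sum_{i=1}^m\psi_i(t+c_is)$, where $m\geq1$, the $c_i$ are distinct, and $\phi,\psi_1,\ldots,\psi_m$ are smooth and wild;*

(b) *$\phi_1(s)\psi_2(t)-\phi_2(s)\psi_1(t)$, where the four functions are smooth and every nontrivial real linear combination of $\phi_1,\phi_2$, or of $\psi_1,\psi_2$, is wild.*

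**Proof.** (a) Suppose that $D$ annihilates the function. Write
$$D(\xi+c_i\tau,\tau)=d_i(\xi)\tau^{n_i}+\text{lower powers of }\tau,\qquad d_i\neq0.$$
For $0\leq k<m$, put
$$A_{ki}(s,\tau)=(\partial_s+c_i\tau)^kD(\partial_s+c_i\tau,\tau)\phi(s).$$
Applying $\partial_s^kD(\partial_s,\partial_t)$ to the function gives
$$\sum_{i=1}^m A_{ki}(s,\partial_t)\,\psi_i(t+c_is)=0,\qquad 0\leq k<m. \tag{4.1}$$

As a polynomial in $\tau$, $A_{ki}$ has degree at most $n_i+k$, and the coefficient of $\tau^{n_i+k}$ is $c_i^k\,d_i(\partial_s)\phi(s)$. Since $\phi$ is wild, no $d_i(\partial_s)\phi$ vanishes on an interval. Choose $s_0$ at which all of them are nonzero. The top coefficient of $\delta(\tau)=\det\{A_{ki}(s_0,\tau)\}$ is their product times a Vandermonde determinant, so $\delta\neq0$.

At $s=s_0$, (4.1) is a system with constant coefficients in $t$. Multiplying it by the adjugate matrix gives $\delta(\partial_t)\psi_i(t+c_is_0)=0$. This contradicts the wildness of $\psi_i$.

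(b) On each side of the rectangle, take the real smooth functions modulo real exponential polynomials. The quotient is a torsion-free module over $\mathbb R[\partial]$, so its finitely generated submodules are free. Let $N_1$ be generated by the classes of $\phi_1,\phi_2$, and $N_2$ by those of $\psi_1,\psi_2$. Then $N_1\otimes_{\mathbb R}N_2$ is free over $\mathbb R[\partial_s,\partial_t]$.

Finite sums of products $\phi(s)\psi(t)$ form the algebraic tensor product of the two spaces of smooth functions. Hence an operator that annihilates the function in (b) also annihilates its class in $N_1\otimes_{\mathbb R} N_2$. That class is nonzero, because the classes of $\phi_1,\phi_2$ are linearly independent, as are those of $\psi_1,\psi_2$. The operator must therefore be zero. ∎

For a nonconstant meromorphic function $R$ on $\mathbb C^p$, let $Z_c$ be the zero hypersurface of $R-c$, and let $Z_\infty$ be the polar hypersurface of $R$. These sets may be empty.

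**Lemma 6.** *Let $R$ be a nonconstant quotient of exponential polynomials, and let $c\in\mathbb C$. If $Z_c\cup Z_\infty$ is invariant under translation by $\mathbb Cz$, then $\partial_zR=\mu(R-c)$ for a constant $\mu$.*

**Proof.** Write $R-c=N/D$ with $N,D$ exponential polynomials, and take $x$ with $N(x)D(x)\neq0$. The function $w\mapsto R(x+wz)-c$ is entire, has no zeros, and has order at most one. By Hadamard's theorem, it equals $\{R(x)-c\}e^{\mu(x)w}$.

Comparing frequencies along the line shows that $\mu(x)=(\lambda-\tilde\lambda)^\top z$, for a frequency $\lambda$ of $N$ and a frequency $\tilde\lambda$ of $D$. So the meromorphic function $\mu=\partial_zR/(R-c)$ takes finitely many values on a dense open set, and is constant. ∎

### 4.2. Proof of Theorem 1

Start with a ball $U$ on which $F''(f)\neq0$ and $\nabla f\neq0$. For each $j$, define the subspace
$$T_j=\{(c_1,c_2)\in\mathbb R^2:\ c_1h_j+c_2g_j\text{ is an exponential polynomial on }\alpha_j^\top U\}.$$
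Shrinking $U$ can only enlarge these subspaces. We may thus choose $U$ so that no smaller ball changes any of them. Then $c_1h_j+c_2g_j$ is wild on $\alpha_j^\top U$ whenever $(c_1,c_2)\notin T_j$, and so is its derivative.

Call $\alpha_j$ *colored* if $T_j\neq\mathbb R^2$. If $T_j$ is a line, that line is the color of $\alpha_j$. Each index with $T_j=\{0\}$ receives a color of its own, shared with no other index.

**Step 1: A forbidden configuration.** We claim the following.

(∗) *There is no two-dimensional subspace $\Pi$ whose colored indices consist of one index of one color, together with one or more indices of a single other color.*

Suppose that $\Pi$ is such a subspace. Label its colored indices $\alpha_1,\ldots,\alpha_m$, where $\alpha_2,\ldots,\alpha_m$ share a color. Put $s=\alpha_1^\top x$ and $t=\alpha_2^\top x$, and complete these to linear coordinates on $\mathbb R^p$. Since $g=F\circ f$,
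$$0=\partial_sf\,\partial_tg-\partial_tf\,\partial_sg=\sum_{j<k}e_{jk}\{h_j'(\alpha_j^\top x)g_k'(\alpha_k^\top x)-g_j'(\alpha_j^\top x)h_k'(\alpha_k^\top x)\}, \tag{4.2}$$
where the constant $e_{jk}$ is the Jacobian of $(\alpha_j^\top x,\alpha_k^\top x)$ with respect to $(s,t)$.

Let $W(s,t)$ be the sum of the terms of (4.2) with $\alpha_j,\alpha_k\in\Pi$. Any other term is annihilated by some $\partial_z$ with $z$ orthogonal to $\alpha_j$ and $\alpha_k$ but not to $\Pi$. On functions of $(s,t)$, such a $\partial_z$ acts as a nonzero operator. Applying the product of these derivatives to (4.2) shows that $W$ is negligible.

Suppose first that $T_2$ is a line. An invertible linear change of the pair $(f,g)$ multiplies $W$ by a nonzero constant. For this step only, we may therefore assume that $T_2$ is spanned by $(0,1)$. Then $g_2,\ldots,g_m$ are exponential polynomials, while $h_2,\ldots,h_m$ are wild. The function $g_1$ is also wild, because $T_1$ does not contain $T_2$. Dropping from $W$ all products with an exponential polynomial factor, we find that
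$$g_1'(s)\sum_{k=2}^m e_{1k}h_k'(\alpha_k^\top x)$$
is negligible. Here $\alpha_k^\top x=e_{1k}(t+c_ks)$, with $e_{1k}\neq0$ and distinct $c_k$. This contradicts Lemma 5(a).

Otherwise $T_2=\{0\}$, and so $m=2$. If $T_1$ is a line, exchange the two indices and use the previous case. If $T_1=\{0\}$ as well, then $h_1'(s)g_2'(t)-g_1'(s)h_2'(t)$ is negligible, contrary to Lemma 5(b). This proves (∗).

**Step 2: The dimension bound.** We show that one of the following holds:

(A) the colored indices span at most four dimensions;

(B) some nonzero $(c_1,c_2)$ lies in every $T_j$.

The projection argument that follows is that of Edelstein and Kelly (1966), with (∗) in place of their hypothesis on colors.

Suppose that (A) and (B) both fail. Then there are at least two colors. Choose $\alpha_1,\alpha_2$ of different colors, and let $\Pi_0$ be their span. The colored indices outside $\Pi_0$ give points of the projective space of $\mathbb R^p/\Pi_0$. These points are not collinear, because (A) fails.

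By Lemma 1, there are distinct three-dimensional spaces $V_1,V_2\supset\Pi_0$ with two properties. Each $V_i\setminus\Pi_0$ contains a colored index, and every colored index in $V_1+V_2$ lies in $V_1\cup V_2$.

Take colored indices $\alpha\in V_1\setminus\Pi_0$ and $\beta\in V_2\setminus\Pi_0$. Their span contains no other colored index, so (∗) shows that they have the same color. Hence all colored indices in $V_1\setminus\Pi_0$ have the color of $\beta$.

At least one of $\alpha_1,\alpha_2$, say $\alpha_1$, has a different color. In the span of $\alpha_1$ and $\alpha$, every colored index other than $\alpha_1$ lies in $V_1\setminus\Pi_0$. This span violates (∗), which proves the dichotomy.

**Step 3: The ridge derivatives are quotients of exponential polynomials.** Fix $j$ and a vector $y$ with $\alpha_j^\top y=1$.

In case (A), Assumption (I) provides a vector $z_0$, orthogonal to all colored indices, with $\partial_{z_0}f\not\equiv0$. Both $B_1=\partial_{z_0}f$ and $B_2=\partial_{z_0}g=F'(f)B_1$ are exponential polynomials. Apply Lemma 4 to the identity $B_1\partial_yg-B_2\partial_yf=0$. It shows that
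$$B_1\,g_j'(\alpha_j^\top x)-B_2\,h_j'(\alpha_j^\top x)$$
is an exponential polynomial. So is its derivative in any direction $v\perp\alpha_j$. These are two linear equations for $g_j'$ and $h_j'$, and their determinant is, up to sign,
$$B_1\partial_vB_2-B_2\partial_vB_1=B_1^2F''(f)\,\partial_vf.$$
By (I), this exponential polynomial is nonzero for a suitable $v$.

In case (B), $B_0=c_1f+c_2g$ is an exponential polynomial. Its gradient is $\{c_1+c_2F'(f)\}\nabla f$, and the scalar factor is nonzero on a dense open subset of $U$. By (I), $\partial_vB_0\not\equiv0$ for some $v\perp\alpha_j$. Apply Lemma 4 to $\partial_vB_0\,\partial_yf-\partial_yB_0\,\partial_vf=0$. It shows that $\partial_vB_0\cdot h_j'(\alpha_j^\top x)$ is an exponential polynomial. The same argument applies to $g$.

In either case, $h_j'(\alpha_j^\top x)$ and $g_j'(\alpha_j^\top x)$ are quotients of exponential polynomials in $x$. Choose a point of $U$ at which none of the denominators, for any $j$, vanishes. Restrict to lines through this point, and shrink $U$ around it. Then all $h_j'$ and $g_j'$ are quotients of univariate exponential polynomials, which is the first assertion of the theorem.

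**Step 4: A common generator.** Choose a finitely generated subgroup $\Lambda\subset\mathbb C^p$ that spans $\mathbb C^p$ and is stable under conjugation. Let it contain the frequencies of the $B_i$, and those of the numerators and denominators of $h_j',g_j'$, evaluated at $\alpha_j^\top x$. Let $\lambda_1,\ldots,\lambda_n$ be a $\mathbb Z$-basis of $\Lambda$, and put
$$\mathcal O=\mathbb C\big[x_1,\ldots,x_p,\ e^{\pm\lambda_1^\top x},\ldots,e^{\pm\lambda_n^\top x}\big].$$
Distinct exponentials are linearly independent over the polynomials. Hence the $x_i$ and the $e^{\lambda_\nu^\top x}$ are algebraically independent. So $\mathcal O$ is a unique factorization domain, and its fraction field $K$ is a field of rational functions in $p+n$ variables.

The partial derivatives of $f$ and $g$ extend to elements of $K$. We accordingly regard $df$ and $dg$ as closed meromorphic forms on $\mathbb C^p$. Let
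$$C=\{S\in K:\ dS\wedge df=0\}.$$
This field is the common kernel of the derivations $D_{ik}=(\partial_if)\partial_k-(\partial_kf)\partial_i$. It contains the nonconstant function $F'(f)=dg/df$. By (I), it contains no nonzero linear form.

The functions $y_\nu=\lambda_\nu^\top x$ are therefore linearly independent over $\mathbb Q$ modulo $C$. The matrix $(D_{ik}y_\nu)$ has rank $p-1$, since the $\lambda_\nu$ span $\mathbb C^p$. By Lemma 2, $K$ has transcendence degree at least $n+p-1$ over $C$. Thus $C$ has transcendence degree one over $\mathbb C$, and Lemma 3 gives $C=\mathbb C(R)$. We are free to replace $R$ by any Möbius transform of it.

Write $df=S\,dR$ with $S\in K$. Since $df$ is closed, $dS\wedge dR=0$, and so $S\in C$. The same holds for $g$. Hence
$$df=\rho_1(R)\,dR,\qquad dg=\rho_2(R)\,dR \tag{4.3}$$
for rational functions $\rho_1,\rho_2$ with a nonconstant ratio.

**Step 5: The poles of the two differentials.** Let $\Sigma$ be the set of points of the Riemann sphere at which $\rho_1(r)dr$ or $\rho_2(r)dr$ has a pole. It is nonempty, since every nonzero rational differential has a pole.

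Suppose that one of these differentials has a pole of order $m$ at $c$, and that $R$ takes the value $c$ with multiplicity $k$ along a hypersurface. Then the corresponding form in (4.3) has a pole of order $k(m-1)+1$ along that hypersurface. On the other hand, the poles of $df$ and $dg$ lie on a locally finite family of hyperplanes $\alpha_j^\top x=\tau$, with $\alpha_j$ colored. Consequently,
$$\text{for }c\in\Sigma,\quad Z_c\text{ is a union of hyperplanes }\{\alpha_j^\top x=\tau\}\text{ with }\alpha_j\text{ colored}. \tag{4.4}$$

If (A) holds and $\Sigma$ is a single point, move that point to $\infty$. Then $\rho_1,\rho_2$ are polynomials, and we proceed to Step 6.

In every other case, $C\cap\mathcal O$ contains a nonconstant element $B$. Under (B), take $B=B_0$. Under (A), move two points of $\Sigma$ to $0$ and $\infty$. By (4.4) and Lemma 6, $\partial_{z_0}R=\mu R$. So $B_i=\mu R\rho_i(R)\in C$ for $i=1,2$. One of these is nonconstant, because their ratio is $F'(f)$.

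Write $B=\varphi(R)$ with $\varphi$ rational, and choose $R$ anew so that $\varphi(\infty)=\infty$. Since $B$ is entire, $Z_c$ is empty for every pole $c$ of $\varphi$. In particular, $R$ is entire.

For finite $c$, the set $Z_c$ is nonempty. Otherwise Lemma 6, applied in every direction, would make $\nabla R$ parallel to a constant vector, contrary to (I). Thus $\varphi$ is a polynomial. It follows that $R$ is integral over $\mathcal O$, and so $R\in\mathcal O$.

*The set $\Sigma$ has at most one finite point.* Suppose that it has two, $c$ and $\tilde c$. Then $Z_c$ and $Z_{\tilde c}$ are disjoint nonempty unions of hyperplanes. All these hyperplanes must be parallel, say with normal $\alpha_j$. For $z\perp\alpha_j$, Lemma 6 gives
$$\mu(R-c)=\partial_zR=\tilde\mu(R-\tilde c),$$
which forces $\mu=\tilde\mu=0$. So $\nabla R$ is parallel to $\alpha_j$, contrary to (I).

*A finite pole is simple.* Translate $R$ so that the pole is at $0$. Suppose that it has order $m\geq2$, say for $\rho_1$. Take a hyperplane $H=\{\alpha_j^\top x=\tau\}$ in $Z_0$. Write $R=(\alpha_j^\top x-\tau)^kR_1$, with $R_1$ entire and not identically zero on $H$.

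By (4.3), the leading Laurent coefficient of $\nabla f$ along $H$ is a nonzero constant times $R_1^{1-m}\alpha_j$. In the sum $\nabla f=\sum_l h_l'(\alpha_l^\top x)\alpha_l$, only the term $l=j$ has a pole along $H$, so that coefficient is constant on $H$. Therefore $R_1$ is a nonzero constant on $H$.

It follows that no other hyperplane of $Z_0$ meets $H$, so all of them are parallel to $H$. For $z\perp\alpha_j$, Lemma 6 now gives $\partial_zR_1=\mu R_1$. Restricting to $H$ shows that $\mu=0$. Again $\nabla R$ is parallel to $\alpha_j$, contrary to (I).

**Step 6: Conclusion.** In all cases, we have reached
$$\rho_1(r)=a/r+P'(r),\qquad\rho_2(r)=b/r+Q'(r), \tag{4.5}$$
so far with complex constants $a,b$ and complex polynomials $P,Q$.

We first make $R$ real. The conjugate function $R^*(x)=\overline{R(\bar x)}$ also generates $C$, so it is a Möbius transform of $R$. Because $df$ and $dg$ are real, this transformation carries the poles of $\rho_i(r)dr$ to those of the conjugate differential, preserving their orders.

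Since $\rho_2/\rho_1$ is nonconstant, at least one of the two differentials has a multiple pole at $\infty$, and neither has one elsewhere. The transformation therefore fixes $\infty$. If $(a,b)\neq(0,0)$, it also fixes $0$. So $(R+R^*)/2$ and $(R-R^*)/(2i)$ are affine functions of $R$, and they are constant multiples of $R$ when $(a,b)\ne(0,0)$.

Replace $R$ by a nonconstant one of these two functions. The form (4.5) is preserved, and its coefficients are now real. Integrating (4.3) on a smaller ball, where $R$ is finite and nonzero, gives (2.2).

Suppose that $a=b=0$. If (A) holds, so does (i). Otherwise $R\in\mathcal O$, so $f$ and $g$ are exponential polynomials. By Lemma 4, so are all their ridge functions, and (i) holds again.

Finally, suppose that $(a,b)\neq(0,0)$, say $a\neq0$. Then $R\in\mathcal O$ by Step 5. Let $N$ be an irreducible factor of $R$. It cannot divide all its first partial derivatives. If it did, it would have no zeros, and Lemma 6 would make it a unit. Hence $N$ occurs in the denominator of
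$$\partial_if=a\,\partial_iR/R+\partial_i\{P(R)\}$$
for some $i$. It therefore divides the denominator of some $h_j'(\alpha_j^\top x)$.

That denominator lies in the subring $\mathcal O_j$ generated by $\alpha_j^\top x$ and the exponentials with frequencies in $\Lambda\cap\mathbb C\alpha_j$. This subgroup is a direct summand of $\Lambda$, because the quotient is torsion-free. So $\mathcal O$ is obtained from $\mathcal O_j$ by adjoining independent variables and the inverses of some of them. Comparing degrees in these variables shows that $N$ is a unit times an element of $\mathcal O_j$.

The units of $\mathcal O$ are the functions $ce^{\lambda^\top x}$ with $c\neq0$ and $\lambda\in\Lambda$. Collecting the irreducible factors of $R$ according to $j$ gives (ii). ∎
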